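# A Short Proof That Distinguishable Temporal Tasks Can Be Taught via Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Trimbach, Lee, Ho, and Littman showed that a temporal logic task can be taught through a curriculum with polynomially many imperfect feedback signals. We give a simpler, self-contained proof. Like the original, it assumes that the agent can plan in a known, resettable environment and that short trajectories distinguish each lesson from the competing hypotheses. One induction on a formula weight gives both the curriculum and its linear length. One counting argument analyzes the greedy learner itself, once its start states and tie-breaking are specified. The proof covers a bounded number of arbitrary errors, as well as random errors at any fixed rate below one half.

**KEYWORDS:** learning from human feedback; linear temporal logic; curriculum learning

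## 1 INTRODUCTION

Approving or disapproving of a robot's action conveys at most one bit, while the number of possible tasks grows exponentially with their description length. A curriculum keeps the search small: each lesson combines things already learned, so the robot has few candidates to consider at a time. Rivest and Sloan [8] formalized this idea for concept learning.

Wang et al. [12] applied it to linear temporal logic (LTL). Their main result, Theorem 3, says that a trainer who decomposes a mission suitably and rarely errs can teach it in polynomial time with high probability. It inherits a distinguishability assumption from their Theorem 1. Their proof analyzes an auxiliary learner that tests hypotheses one at a time. It builds the curriculum by induction on depth, modifying subtrees two levels below the root. We know of no later simplification, although we have seen only the abstract of Wang's related dissertation [11].

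Under the same assumption, we obtain the theorem from two observations.

1. Every temporal formula is one template application away from propositions or temporal formulas of smaller total weight.
2. The greedy learner has a strict preference between actions only when its best hypotheses disagree, and this can happen only a limited number of times.

The learner, the templates, and the idea of pushing a temporal operator through Boolean connectives come from [12]. Counting contradicted answers is classical [1, 7], as is overcoming noise by repetition [3]. The learner's action rule is a form of generalized binary search [6]. Arguments in which a plan either succeeds or is interrupted by an informative event are familiar from reinforcement learning [4]. More recently, Roy and Huang [9] learn temporal formulas from distinguishing traces with correct labels, and ten Cate et al. [10] study when finitely many examples determine an LTL formula.

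## 2 PROBLEM DEFINITION

The agent acts in a known Markov decision process with a finite action set $A$. Training is divided into *rounds*, each devoted to one formula $\Phi$, the *lesson*. A round consists of *episodes* of $m$ steps, each beginning with a reset.

Given the history $h$ of the current episode and an action $a$, a formula $\phi$ predicts a signal $f_\phi(h,a)\in\{0,1\}$. The prediction is 1 when $a$ is optimal for $\phi$. After each action the trainer sends a signal, which is *correct* if it equals $f_\Phi(h,a)$. A hypothesis other than $\Phi$ is a *rival*. A rival $\psi$ has a *disagreement* at a step if $f_\psi(h,a)\ne f_\Phi(h,a)$ there.

A *test* is a start state together with a rule for choosing $m$ actions from the history. For each hypothesis set $X$, the agent has a nonempty list of tests. The list *distinguishes* $\Phi$ in $X$ if, for each rival in $X$, some listed test produces a disagreement on every possible run.

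The assumption in [12] is that each member of $X$ can be told apart from the others by a trajectory of length $m$. The proof there runs each hypothesis's policy repeatedly and relies on every run exposing a wrong hypothesis. This gives a distinguishing list of at most $|X|$ tests. A weaker, pairwise reading gives at most $|X|^2$ tests. We cover both.

We measure time in feedback signals and also bound the number of hypotheses processed. As in [12], the cost of planning, which supplies predictions and tests, is not charged.

## 3 REPRESENTING TASKS

Formulas are built from a finite set $P$ of propositions using the Boolean connectives $\neg,\wedge,\vee$ and the temporal operators $\Diamond$ (eventually), $\Box$ (always), and $\mathcal U$ (until). Implication is an abbreviation. The *size* of a formula is the number of nodes in its syntax tree. A formula is *temporal* if every leaf lies below a temporal operator. Our proofs do not depend on how predictions are derived from formulas, so they also apply to the discounted semantics of [5].

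For a set $K$ of known formulas, $\tau(K)$ is the set obtained by applying one template of [12] to members of $K$. There are 19 templates, counting variants. Each takes at most two inputs and has one output, so

$$|\tau(K)|\le 19|K|^2. \tag{1}$$

Figure 1 shows the template applications we need.

| Output | Inputs | Template in [12] | Weight drop |
|---|---|---|---|
| $\neg y$, with $y$ temporal | $y$ | 9 | 1 |
| $y\circ z$, with $y,z$ temporal | $y,\ z$ | 10, 11 | 2 |
| $y\,\mathcal U\,z$ | $\Box y,\ \Diamond z$ | 8 | 1 |
| $O\neg y$ | $Oy$ | 4, 6 | 1 |
| $O(y\circ z)$ | $Oy,\ Oz$ | 5, 7 | 1 |
| $Oy$, where the root of $y$ is not Boolean | $y$ | 1, 2 | 1 |

**Figure 1:** Here $O\in\{\Diamond,\Box\}$ and $\circ\in\{\wedge,\vee\}$. The *weight* $w(\phi)$ is the number of edges in the syntax tree of $\phi$ plus the number of occurrences of $\mathcal U$. The last column is the weight of the output minus the total weight of the inputs.

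A *curriculum* for a mission $\Phi^*$ is a sequence of temporal formulas $\Phi_1,\dots,\Phi_k=\Phi^*$ such that each $\Phi_i$ belongs to

$$H_i=\tau\big(P\cup\{\Phi_1,\dots,\Phi_{i-1}\}\big).$$

## 4 TRAINING ALGORITHM

Algorithm 1 is the learner of [12]. That paper leaves start states and ties between actions unspecified, and our choices are in italics. We allow a reset after every episode, as the original proof does.

> **Algorithm 1.** Start with $K=P$. In each round:
>
> 1. Set $X=\tau(K)$ and give each $\phi\in X$ a strike count $r_\phi=0$. At all times, $L$ denotes the set of hypotheses with the fewest strikes.
> 2. *Begin each episode at the start state of the current test.* At each step:
>    - Let $c_a$ be the number of $\phi\in L$ with $f_\phi(h,a)=1$.
>    - Take an action minimizing $\big|c_a-|L|/2\big|$, *preferring the test's action if it is a minimizer*.
>    - Give a strike to every $\phi\in X$ whose prediction differs from the trainer's signal.
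> 3. *If all $m$ actions of an episode followed the test, call the test completed and move cyclically to the next one.*
> 4. When the trainer ends the round, return $L$, or two random members if it is larger. Add the returned formulas to $K$.
>
> The output is the set returned by the last round.

The learner in [12] also declines up to ten requests to end a round while $|L|>1$. This does not occur in the successful runs considered in Theorems 1 and 3.

Call the feedback in a round *$R$-reliable* if, whenever a rival has had at least $R$ disagreements, more than half of the signals at its disagreements so far were correct. We number our statements to match [12] and prove them in the appendix.

**Theorem 1.** *Suppose that the lesson $\Phi$ lies in $X$, that the agent's list has at most $q$ tests and distinguishes $\Phi$ in $X$, and that the feedback is $R$-reliable. After $R(|X|+q)$ or more episodes, $L=\{\Phi\}$.*

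With at most $n$ errors we can take $R=2n+1$. For $q\le|X|$, the number of signals is then within a factor of two of the bound for the auxiliary learner in [12]. No transfer from that learner to Algorithm 1 is needed.

**Lemma 2.** *Every temporal formula of size $d$ has a curriculum of fewer than $2d$ lessons.*

Depth is an awkward measure for this lemma because $\Box y$ can be as deep as $y\,\mathcal U\,z$. Weight decreases in every row of Figure 1, even when summed over the inputs. This removes both the two-level construction and the separate size estimate.

**Theorem 3.** *Let $\Phi_1,\dots,\Phi_k$ be any curriculum for $\Phi^*$. Suppose that, for each $i$, the agent's list for $H_i$ has at most $q$ tests of length $m$ and distinguishes $\Phi_i$ in $H_i$. Put $N=19(|P|+k)^2$, and let the trainer spend $R(N+q)$ episodes on each lesson, for a total of*

$$kmR(N+q)$$

*signals.*

*(a) If the trainer makes at most $n$ errors per round and $R=2n+1$, then Algorithm 1 outputs $\{\Phi^*\}$.*

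*(b) Suppose that each signal is wrong with probability at most $\eta\in(0,1/2)$, conditional on everything preceding it. For $\delta\in(0,1)$, put*

$$\beta=2\sqrt{\eta(1-\eta)}<1,\qquad R=\left\lceil \log_{1/\beta}\frac{kN}{(1-\beta)\delta}\right\rceil .$$

*Then Algorithm 1 outputs $\{\Phi^*\}$ with probability at least $1-\delta$.*

*With the same guarantees, every round has at most $N$ hypotheses, so each step takes $O(N|A|)$ prediction evaluations and counter operations.*

For a mission of size $d$, Lemma 2 gives $k<2d$, and the assumption of [12] gives $q\le N$. The number of signals is then

$$O\big(mRd\,(d+|P|)^2\big),$$

where $R=2n+1$ in case (a), and $R=O(\log((d+|P|)/\delta))$ for fixed $\eta$ in case (b). This is the polynomial guarantee of [12]. That paper does not specify a probability model for errors. Part (a) uses its error budget, and part (b) makes its high-probability claim precise.

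**The distinguishability assumption.** This assumption is a real restriction, both here and in [12]. It fails when the hypotheses include another formula that always makes the same predictions as the lesson, as a logically equivalent formula may. Lemma 2, like its original, is syntactic and does not exclude this.

Nor can the assumption simply be dropped. Suppose that equivalent formulas make the same predictions, and consider the curriculum

$$\Diamond p,\quad \Diamond p',\quad \Diamond(p\vee p'),\quad \Diamond\neg(p\vee p').$$

Even if feedback is perfect and the first two lessons are learned exactly, the third round may retain only $\Diamond p\vee\Diamond p'$ and $\Diamond p'\vee\Diamond p$. No template then produces the last formula.

The proof does tolerate harmless duplicates. Call two formulas *twins* if their predictions always coincide, and reserve "rival" for non-twins of the lesson. Twins have equal strike counts, so the proof of Theorem 1 shows that $L$ is exactly the set of the lesson's twins in $X$. Suppose that, whichever twins earlier rounds retain, the next hypothesis set contains a twin of its lesson and has a distinguishing list of at most $q$ tests. Each round adds at most two formulas to $K$, so the proof of Theorem 3 applies with $N=19(|P|+2k)^2$. The output then consists of twins of $\Phi^*$.

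## 5 CONCLUSION AND FUTURE WORK

For distinguishable lessons, polynomial teachability follows from a decreasing weight and a count of disagreements. A natural next question is whether a learner can handle all equivalent spellings of its lessons while keeping only polynomially many hypotheses.

## A APPENDIX

### A.1 Proof of Theorem 1

For a rival $\psi$, the difference $r_\psi-r_\Phi$ is the number of correct signals minus the number of wrong signals at its disagreements. By reliability,

$$\text{a rival with at least } R \text{ disagreements is not in } L. \tag{2}$$

Call a step *split* if the chosen action has $0<c_a<|L|$. At such a step, members of $L$ make both predictions, so one of them disagrees with $\Phi$. By (2), this is one of that rival's first $R$ disagreements. Hence there are at most $R|X|$ split steps.

At any other step, the minimum of $\big|c_a-|L|/2\big|$ equals its largest possible value, $|L|/2$. All actions therefore tie, and the agent follows its test. Thus all but at most $R|X|$ episodes complete a test.

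After $R(|X|+q)$ episodes there have been at least $Rq$ completions, so each test has been completed at least $R$ times. Every rival then has at least $R$ disagreements, and (2) gives $L=\{\Phi\}$. ∎

### A.2 Proof of Lemma 2

We show by induction on $w(\Phi)$ that a temporal formula $\Phi$ has a curriculum of at most $w(\Phi)$ lessons. This suffices because $w(\Phi)<2d$.

If the root of $\Phi$ is Boolean, its children are temporal, so $\Phi$ is an output in one of the first two rows of Figure 1. Otherwise it is an output in one of the last four rows. In every row, each input is a proposition or a temporal formula, and the inputs have total weight at most $w(\Phi)-1$. Propositions are known from the start. Concatenate the curricula that induction gives for the other inputs, and append $\Phi$. ∎

### A.3 Proof of Theorem 3

If the earlier rounds returned exactly their lessons, then round $i$ has hypothesis set $H_i$. This set contains $\Phi_i$ and has at most $N$ members by (1). By Theorem 1, the round returns $\{\Phi_i\}$ if its feedback is $R$-reliable. It therefore suffices that every round be $R$-reliable.

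(a) Among $2n+1$ or more signals containing at most $n$ errors, more than half are correct.

(b) We use the exponential-moment method [2]. Fix a round, a past in which all earlier rounds were reliable, and a rival. Let $Z_j=1$ if the rival has a $j$th disagreement and the signal there is wrong, and let $Z_j=0$ otherwise. Whether a step is a disagreement is determined before its signal is sent, so

$$\Pr(Z_j=1\mid Z_1,\dots,Z_{j-1})\le\eta.$$

For $\lambda=(1-\eta)/\eta>1$, the conditional mean of $\lambda^{Z_j}$ is therefore at most $1-\eta+\eta\lambda=2(1-\eta)$. Markov's inequality gives

$$\Pr(Z_1+\dots+Z_j\ge j/2)\le\big(2(1-\eta)\big)^j\lambda^{-j/2}=\beta^j.$$

Sum over $j\ge R$, over at most $N$ rivals, and over the $k$ choices of the first unreliable round. The probability that some round is unreliable is at most $kN\beta^R/(1-\beta)\le\delta$. ∎

## REFERENCES

[1] Dana Angluin and Philip Laird. 1988. Learning from noisy examples. *Machine Learning* 2, 4, 343–370.

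[2] Herman Chernoff. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23, 4, 493–507.

[3] Matti Kääriäinen. 2006. Active learning in the non-realizable case. In *Algorithmic Learning Theory*. 63–77.

[4] Michael Kearns and Satinder Singh. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 209–232.

[5] Michael L. Littman, Ufuk Topcu, Jie Fu, Charles Isbell, Min Wen, and James MacGlashan. 2017. Environment-independent task specifications via GLTL. arXiv:1704.04341.

[6] Robert D. Nowak. 2011. The geometry of generalized binary search. *IEEE Transactions on Information Theory* 57, 12, 7893–7906.

[7] Ronald L. Rivest, Albert R. Meyer, Daniel J. Kleitman, Karl Winklmann, and Joel Spencer. 1980. Coping with errors in binary search procedures. *Journal of Computer and System Sciences* 20, 3, 396–404.

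[8] Ronald L. Rivest and Robert Sloan. 1994. A formal model of hierarchical concept-learning. *Information and Computation* 114, 1, 88–114.

[9] Rajarshi Roy and Xiaowei Huang. 2026. Active learning of temporal specifications through distinguishing queries. arXiv:2611.17866.

[10] Balder ten Cate, Dana Fisman, Roi Ohayon, and Patrik Sestic. 2026. Characterizing LTL formulas by examples (full version). arXiv:2604.22097.

[11] Guan Wang. 2020. *Interactive Reinforcement Learning from Human Language and Evaluative Feedback Through Task Decomposition.* Ph.D. dissertation, Brown University.

[12] Guan Wang, Carl Trimbach, Jun Ki Lee, Mark K. Ho, and Michael L. Littman. 2020. Teaching a robot tasks of arbitrary complexity via human feedback. In *Proceedings of the 2020 ACM/IEEE International Conference on Human-Robot Interaction*. 649–657.
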